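\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\bigskip\begin{center}{\large\textbf{#1}}\end{center}\medskip}
\newcommand{\subs}[1]{\medskip\begin{center}\textbf{#1}\end{center}\smallskip}
\newcommand{\qed}{{\hfill$\Box$}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}

\title{Linear switching systems with periodic\\ extremal laws are dense in the Hausdorff metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fastest growth of a linear switching system need not be attained on a periodic
switching law. We prove that, in every dimension, it is attained after an arbitrarily
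small enlargement of the system. Every compact set of invertible real matrices can be
extended by finitely many nearby matrices so that the joint spectral radius is attained on
a unique cycle, which is certified by an invariant polytope and survives perturbations of
its matrices. The same holds for systems with bounded switching intervals, where the added
variants of the regimes have fixed lengths. For continuous-time systems with a compact convex
control set and no time restrictions, a periodic extremal law appears after a small,
in general infinite, enlargement. The number of matrices is not preserved.
Density cannot be improved to genericity: in dimension at least two, a Baire generic compact
set of matrices has no spectrum maximizing product, although it has at most one Barabanov norm
up to a factor.
\end{abstract}

\sect{1. Introduction}

Periodic switching laws are the main source of lower bounds in the stability theory of
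linear switching systems. By the Berger--Wang formula~\cite{BW} they approximate the maximal
rate of growth with any precision. If one of them attains this rate, then the rate is
expressed by an eigenvalue of a single matrix and can often be found exactly by the
invariant polytope algorithm~\cite{GP,Mej}. This situation is called the
{\em finiteness property}. In this paper we ask how far an arbitrary system can be from having it.

We consider systems
\begin{equation}\label{eq.sys}
\dot x(t)\ =\ A(t)\,x(t),\qquad x(t)\in\re^d,\qquad A(t)\in\cA ,
\end{equation}
and their discrete-time analogues. In a {\em restricted system} one has
$\cA=\{A_1,\ldots,A_n\}$, and each regime~$A_j$ acts on intervals whose lengths
belong to a segment~$[m_j,M_j]\subset(0,\infty)$. Protasov and Kamalov~\cite{PK} constructed
invariant multinorms for such systems, proved a Berger--Wang formula, and derived an
algorithm that discretizes the segments and builds a polytope for each regime.
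That algorithm works with a positive tolerance, since even the discretized system is not
guaranteed to have an extremal periodic law or invariant polytopes.

In discrete time, the conjecture of Lagarias and Wang~\cite{LW} that every finite set of matrices
has the finiteness property was disproved by Bousch and Mairesse~\cite{BM}, see also~\cite{HMST}.
Maesumi~\cite{Mae} conjectured that almost every tuple of matrices has it.
This agrees with experiments~\cite{GP,Mej,P}. There are also criteria for the property to
persist under perturbations~\cite{Mo1} and a description of the optimal products for large classes
of pairs of $2\times2$ matrices~\cite{L}, see also~\cite{BL}.
For systems~(\ref{eq.sys}) without time restrictions, stability under periodic laws implies
stability if $d\le3$~\cite{PR,BoM}, and does not if $d\ge4$~\cite{Mo2}.
We do not know of an earlier result that gives the finiteness property near an arbitrary
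system of arbitrary dimension.

We obtain such a result in the Hausdorff metric. Theorem~\ref{th.1} covers discrete-time and
restricted systems. It states that one can add finitely many slightly changed copies of the
given matrices so that the new matrices form the only extremal cycle, the system has invariant
polytopes, and both properties persist when the matrices are perturbed. Theorem~\ref{th.2} shows that
density is all one can expect in this metric: for $d\ge2$, the finiteness property fails on
a residual set. It also proves the generic uniqueness of the invariant (Barabanov) norm.
Theorem~\ref{th.3} gives periodic extremal laws for a dense set of unrestricted systems
with convex control sets. Our perturbations increase the number of matrices, so they do not
settle Maesumi's conjecture, in which this number is fixed.

It is easy to close an almost periodic extremal trajectory by a small change of one
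matrix, cf.~\cite{E}. The difficulty is that the new matrix can then be applied at any moment,
and some other law may use it to grow faster. So one has to change the Lyapunov function as well.
This is done in three stages. First, we replace each matrix by a small ball, which bounds the curvature
of the extremal norm from both sides along extremal trajectories. Second, we increase this curvature
gradually along a long piece of one trajectory, keeping the function almost unchanged in~$C^1$.
Third, we close the trajectory at the point where the curvature has become large.

The closest results outside the switching theory are the theorem of Contreras on generic
periodicity of ground states~\cite{C} and the closing of Aubry sets by Figalli and Rifford~\cite{FR}.
They use perturbations localized in the phase space, which a new linear regime is not.
The idea of spreading a perturbation over a long piece of an orbit goes back to
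Pugh~\cite{Pu}, and the two-sided bounds are analogous to Mather's graph theorem~\cite{Mat}.

Section~2 introduces a common model for discrete-time and restricted systems and defines
dominant cycles. Section~3 contains the density theorem and its corollaries.
Section~4 deals with generic systems and Section~5 with unrestricted ones.
Theorems~\ref{th.1} and~\ref{th.3} are proved in Section~6.
All matrices are real, $|\cdot|$ is the Euclidean norm, $(\cdot,\cdot)$ is the scalar product,
and $\rho$ is the spectral radius.

\sect{2. Systems of moves and dominant cycles}

Fix a strongly connected directed graph on the set of {\em regimes} $\{1,\ldots,n\}$;
for $n=1$ it is a loop. We write $i\to j$ if the switch from~$i$ to~$j$ is allowed.
A {\em system} is a collection $S=(K_1,\ldots,K_n)$ of nonempty compact subsets
of $GL(d,\re)\times(0,\infty)$. An element $b=(B,t)\in K_j$ is a {\em move} of the regime~$j$:
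it multiplies the state by~$B$ and takes time~$t$. Moves of different regimes are regarded as different.
This is a version of the systems on graphs from~\cite{CGP,PK}. There are two main examples.
\smallskip

\noindent\textbf{1)} A discrete-time system corresponds to $n=1$ and $t=1$.

\noindent\textbf{2)} A restricted system corresponds to
$K_j=\{(e^{tA_j},t):\ t\in[m_j,M_j]\}$, with $i\to j$ for all $i\ne j$.
\smallskip

A {\em law} is a sequence of moves $(B_k,t_k)\in K_{j_k}$ with $j_k\to j_{k+1}$.
A law of length~$\ell$ has the product $\Pi=B_\ell\cdots B_1$ and the time $T=t_1+\cdots+t_\ell$.
The Lyapunov exponent~$\sigma(S)$ is the infimum of those~$\alpha$ for which
$e^{-\alpha T}\|\Pi\|$ is bounded over all finite laws. In the first example,
$e^{\sigma}$ is the joint spectral radius. A finite law is a {\em cycle} if $j_\ell\to j_1$.
Its exponent $T^{-1}\ln\rho(\Pi)$ is at most~$\sigma(S)$. In case of equality the cycle
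is {\em extremal}; in discrete time, $\Pi$ is then a spectrum maximizing product.
A collection of norms $g_1,\ldots,g_n$ is an {\em invariant multinorm} if
\begin{equation}\label{eq.inv}
g_i(x)\ =\ \max\,\bigl\{\,e^{-\sigma(S)t}g_j(Bx):\ \ i\to j,\ (B,t)\in K_j\,\bigr\},\qquad x\in\re^d .
\end{equation}
It exists for irreducible discrete-time and restricted systems~\cite{B1,PK}.

Once a number~$\alpha$ is specified, we write $\hat B=e^{-\alpha t}B$ and $\hat\Pi=e^{-\alpha T}\Pi$.
Indices along a cycle are taken modulo its length. All polytopes are full-dimensional and
symmetric about the origin.

\begin{defi}\label{d.dom}
A cycle of distinct moves $b_k=(B_k,t_k)\in K_{j_k}$, $k=1,\ldots,\ell$, is dominant if there are
numbers $\alpha\in\re$, $\lambda\in(0,1)$, polytopes $P_1,\ldots,P_n$, and vertices
$x_k$ of~$P_{j_k}$ such that

\noindent\textbf{a)} the pairs $(j_k,\pm x_k)$ are distinct and $\hat B_kx_{k-1}=\pm x_k$;

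\noindent\textbf{b)} if $i\to j$, $b=(B,t)\in K_j$, and $v$ is a vertex of~$P_i$, then
$\hat Bv\in\lambda P_j$, unless $(i,v,b)=(j_{k-1},\pm x_{k-1},b_k)$ for some~$k$.
\end{defi}

This is a strong form of the dominance introduced in~\cite{GP}. For a finite system it is a
finite certificate of the exact value of~$\sigma$. Its consequences are essentially
known~\cite{GP,P}; we prove those that we need.

\begin{prop}\label{p.dom}
Let $S$ have a dominant cycle. Then

\noindent\textbf{1)} $\sigma(S)=\alpha$. The normalized product of the cycle has a simple eigenvalue
$1$ or~$-1$, and its other eigenvalues have moduli at most~$\lambda$.

\noindent\textbf{2)} An infinite law either eventually follows this cycle or has $\hat\Pi\to0$.
Every cycle other than its shifts and their powers has $\rho(\hat\Pi)\le\sqrt\lambda$.

\noindent\textbf{3)} The cycle stays dominant if each of its moves is replaced by one close move
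and the set of the remaining moves by a close compact set.

\noindent\textbf{4)} All nonzero solutions of~(\ref{eq.inv}) in seminorms are proportional.
\end{prop}
{\tt Proof.} In the norms with the unit balls~$P_j$, every~$\hat B$ has norm at most one.
The product of the cycle maps $x_\ell$ to~$\pm x_\ell$ and all vertices other than~$\pm x_\ell$
into~$\lambda P_{j_\ell}$. So it has norm at most~$\lambda$ on $\re^d/\re x_\ell$, which gives~1).
A move outside the cycle has norm at most~$\lambda$, and so does $b_k$ followed by~$b_l$ with
$l\ne k+1$. This gives~2). A simple eigenvalue and its eigenvector depend continuously on the matrix.
Hence, after a perturbation, a small change of~$\alpha$ and of the vertices~$x_k$ restores~a),
and b) holds with a slightly larger~$\lambda$. This is~3).

Let $g$ solve~(\ref{eq.inv}). Then $g$ does not increase along normalized trajectories, and from every
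point there is a trajectory on which it is constant. In particular, $a=g_{j_k}(x_k)$ does not depend on~$k$.
By 1) and~2), each normalized trajectory approaches the points $\pm sx_k$, where $s\ge0$
depends only on the trajectory. Thus $g_i(x)=a\max s$ over the trajectories starting at~$x$ after the regime~$i$.
\qed

\sect{3. Density of systems with dominant cycles}

The main result needs no assumptions on the dimension, irreducibility, or positivity.

\begin{theorem}\label{th.1}
For every system $S$ and every $\eps>0$, there are a cycle $(B_k,t_k)\in K_{j_k}$, $k=1,\ldots,\ell$,
and invertible matrices $B_k'$ with $\|B_k'-B_k\|<\eps$ with the following property.
After the moves $(B_k',t_k)$ are added to the sets~$K_{j_k}$, they form a dominant cycle
of the enlarged system.
\end{theorem}

The proof is given in Sections 6.1--6.3. Removing moves that do not belong to the cycle does not
affect Definition~\ref{d.dom}. So the original sets can afterwards be replaced by finite $\eps$-nets.
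Since invertible matrices are dense, we obtain

\begin{cor}\label{c.1}
For every~$d$, finite sets with a dominant cycle are dense in the space of nonempty compact sets of
$d\times d$ matrices with the Hausdorff metric. Each of them has an extremal polytope norm and a
spectrum maximizing product, unique up to shifts and powers, and so do all close tuples of the same size.
\end{cor}

For a restricted system one wants the new matrices to be exponentials of close generators.
Call $t$ {\em resonant} for~$A_j$ if two eigenvalues of~$tA_j$ differ by a nonzero integer multiple
of~$2\pi i$. A segment contains only finitely many such~$t$. For all other~$t>0$, the map
$A\mapsto e^{tA}$ is a local diffeomorphism at~$A_j$, uniformly over compact sets of~$t$. This yields

\begin{cor}\label{c.2}
Consider a restricted system and nonempty compact sets $\cT_j\subset[m_j,M_j]$ without resonant lengths.
For every $\eps>0$, there are finitely many indices~$j_k$, lengths $t_k\in\cT_{j_k}$, and matrices $A_k'$ with
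$\|A_k'-A_{j_k}\|<\eps$ such that the moves $(e^{t_kA_k'},t_k)$ form a dominant cycle after being added
to the sets $K_j=\{(e^{tA_j},t):\ t\in\cT_j\}$.
\end{cor}

One can take the whole segment as $\cT_j$ if it has no resonant lengths, and an arbitrarily fine grid
in any case. The added variant~$A_k'$ is used only with the length~$t_k$.
Thus a slightly perturbed discretization of any restricted system has exact invariant polytopes.

For large random tuples, the number of matrices can be preserved.

\begin{cor}\label{c.3}
Let $B_1,B_2,\ldots$ be independent random matrices with a common distribution compactly supported in
$GL(d,\re)$. For every $\eps>0$ there is $\ell$ such that, almost surely for all large~$N$,
the tuple $(B_1,\ldots,B_N)$ acquires a dominant cycle after $\ell$ of its matrices are changed by less than~$\eps$.
\end{cor}
{\tt Proof.} Apply Theorem~\ref{th.1} to the support. Almost surely, each new matrix has infinitely many
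samples within distance less than~$\eps$. Substitute the new matrices for $\ell$ such samples with distinct indices.
\qed

\sect{4. Is the finiteness property generic?}

In Proposition~\ref{p.dom}, each move of the cycle is replaced by {\em one} close move.
The Hausdorff metric also allows a move to split in two, and this can double the period.
With this metric, the systems with a given graph and a given~$d$ form a Baire space.

\begin{theorem}\label{th.2}
Let $d\ge2$. There is a residual set of systems that have no extremal cycle and have at most one
invariant multinorm up to a constant factor. In particular, a generic compact set of $d\times d$ matrices has
no spectrum maximizing product and at most one Barabanov norm up to a factor.
\end{theorem}
{\tt Proof.} Let $O_L$ be the set of systems in which some cycle has a larger exponent than
all cycles of length at most~$L$. It is open, and no system from $\bigcap_LO_L$ has an extremal cycle.
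We show that $O_L$ is dense.

Let $S$ have a dominant cycle of length~$\ell$. In a suitable basis its normalized product is, up to sign,
$W=1\oplus D$, where $D$ is invertible and $\rho(D)<1$. The move $b_1$ is isolated by Definition~\ref{d.dom}.
Replace its matrix~$B_1$ by the two matrices
$$
B_1(I\pm sX),\qquad X=\begin{pmatrix}0&a^T\\ b&0\end{pmatrix},\qquad b\ne0,\quad a=-(I-D^2)^{-1}Db .
$$
The cycle splits into two, with the products $W_\pm=W(I\pm sX)$. For $J=1\oplus(-I)$ we have
$W_-=JW_+J$ and $W_+W_-=(W_+J)^2$. As $s\to0$,
$$
\rho(W_\pm)=1+s^2a^T(I-D)^{-1}Db+o(s^2),\qquad
\rho(W_+J)=1-s^2a^T(I+D)^{-1}Db+o(s^2).
$$
The second number exceeds the first by $2s^2|a|^2+o(s^2)$. By Proposition~\ref{p.dom}, the exponents
of all other cycles of length at most~$\ell$ stay away from~$\sigma(S)$. So the new system belongs to~$O_\ell$
for small $s\ne0$. By Theorem~\ref{th.1}, there is an arbitrarily close system in~$O_\ell$ with a dominant cycle,
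and this cycle is longer than~$\ell$. Repeating this inside a given open set, we get a
dominant cycle longer than~$L$, and hence a system from~$O_L$.

Now normalize multinorms by $\max_j\max_{|x|=1}g_j(x)=1$; then they are equicontinuous.
If $S$ has a dominant cycle, then $\sigma$ is continuous at~$S$: the polytopes give the upper bound
and the cycle gives the lower one. So, as systems tend to~$S$, every limit of their invariant multinorms
solves~(\ref{eq.inv}) for~$S$, and there is at most one such normalized solution. Therefore, for every~$N$,
there is an open dense set of systems for which any two normalized invariant multinorms differ by less than~$1/N$
on the unit sphere. It remains to intersect these sets. The last assertion follows because the compact
subsets of $GL(d,\re)$ form an open dense set among all compact sets of matrices.
\qed

\begin{remark}
{\em For a fixed number of matrices the picture is different: there is a nonempty open set of pairs of
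$2\times2$ matrices whose Barabanov norm is not unique~\cite{BL}.}
\end{remark}

\sect{5. Systems without time restrictions}

Let now $A(\cdot)$ in~(\ref{eq.sys}) be an arbitrary measurable function with values in a compact set~$\cA$.
Denote by $\Pi(t)$ its fundamental matrix and by~$\sigma(\cA)$ the Lyapunov exponent.
The exponent depends only on the convex hull of~$\cA$, and we assume $\cA$ to be convex.

\begin{theorem}\label{th.3}
For every nonempty compact convex set $\cA$ of $d\times d$ matrices and every $\eps>0$, there are a compact convex set
$\cA'\supset\cA$, lying in the $\eps$-neighbourhood of~$\cA$, and a piecewise continuous law
$A(t)\in\cA'$ with a period $T>0$ such that $T^{-1}\ln\rho(\Pi(T))=\sigma(\cA')$.
\end{theorem}

The proof is given in Section~6.4. Thus the absence of a periodic extremal law, which can occur for
$d\ge4$~\cite{Mo2}, is never robust in the Hausdorff metric. We do not claim that $\cA'$ is a polytope.

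\sect{6. Proofs of the fundamental theorems}

\subs{6.1. Preliminary results. The thickened system}

Take $\delta<\eps/2$ so small that all matrices $B+E$ with $(B,t)\in K_j$ and $\|E\|\le\delta$ are invertible.
Let $\alpha$ be the Lyapunov exponent of the system of all such moves $(B+E,t)$, and let $\cK_j$ be the
compact set of the corresponding matrices $e^{-\alpha t}(B+E)$. There is $\delta_0>0$ such that every matrix of~$\cK_j$
lies in a closed ball of radius~$\delta_0$ contained in~$\cK_j$. The normalized matrices of~$S$ are centres of such balls.

\begin{lemma}\label{l.norm}
There are norms $f_1,\ldots,f_n$ such that $f_j(Bx)\le f_i(x)$ whenever $i\to j$ and $B\in\cK_j$.
\end{lemma}
{\tt Proof.} For $s>0$, let $f_i^s(x)=\sup e^{-sT}|\hat\Pi x|$ over all finite laws of the thickened system
that may follow the regime~$i$, including the empty one. Divide these norms by their common maximum on the
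unit sphere and let $s\to0$ along a subsequence. We get seminorms~$f_i$, not all zero, that satisfy the inequality.
If $f_i(x)=0$ for some $x\ne0$ and $i\to j$, then $f_j$ vanishes on the set~$\cK_jx$, which contains a ball.
So $f_j\equiv0$. By strong connectivity all the seminorms vanish, which is a contradiction.
\qed

A {\em step} is a triple $e=(j,B,x)$ with $B\in\cK_j$ and $f_j(Bx)=1$, where $x$ is identified with~$-x$.
Its {\em output} is $x'=Bx$. We call $e$ a {\em predecessor} of $\bar e=(\bar j,\bar B,\bar x)$,
and $\bar e$ a {\em successor} of~$e$, if $j\to\bar j$ and $\bar x=\pm x'$. This is a closed relation on a
compact metric space. A {\em chain} is a sequence of successive steps. There are arbitrarily long chains:
otherwise all products of some fixed length would be uniform strict contractions, and the exponent would be less than~$\alpha$.

By compactness and Zorn's lemma, there is a minimal compact set~$R$ of steps that contains arbitrarily long
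chains. From now on all steps belong to~$R$. By minimality, each of them has a predecessor and a successor.

For a function $F$ differentiable at~$x$, put $D_F(x,v)=F(x+v)-F(x)-(\nabla F(x),v)$.

\begin{lemma}\label{l.two}
There are $c,C>0$ such that for every step $e=(j,B,x)$, the norm $f_j$ is differentiable at~$x'$ and
\begin{equation}\label{eq.two}
c|v|^2\ \le\ D_{f_j^2/2}(x',v)\ \le\ C|v|^2,\qquad v\in\re^d .
\end{equation}
The vectors $p'=\nabla f_j(x')$ and $p=B^Tp'$ depend continuously on~$(j,B,x)$.
If $e$ has a predecessor of regime~$i$, then $p=\nabla f_i(x)$.
\end{lemma}
{\tt Proof.} Since $e$ has a predecessor, the unit ball of~$f_j$ contains~$\cK_jx$. Hence it contains a Euclidean ball
of radius $\delta_0|x|$ that passes through~$x'$. So the supporting functional~$p'$ at~$x'$ is unique, and
$f_j(x'+w)\le1+C|w|^2$ for $w\perp p'$. Uniqueness gives continuity. It also gives the last assertion, because
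$p$ supports the unit ball of~$f_i$ at~$x$.

Let $(\bar j,\bar B,x')$ be a successor of~$e$ and $\bar p'$ be the gradient at its output.
The dual unit ball of~$f_j$ contains $\tilde B^T\bar p'$ for all $\tilde B\in\cK_{\bar j}$.
Hence it contains a Euclidean ball of radius $\delta_0|\bar p'|$ that passes through $p'=\bar B^T\bar p'$.
The outer normal of this ball at~$p'$ is $x'/|x'|$, and so
$$
f_j(y)\ \ge\ (p',y)+\delta_0|\bar p'|\,\bigl(|y|-(x',y)/|x'|\bigr).
$$
Thus $f_j(x'+w)\ge1+c|w|^2$ for small $w\perp p'$. For $v=sx'+w$ we have
$$
2D_{f_j^2/2}(x',v)\ =\ s^2+f_j\bigl((1+s)x'+w\bigr)^2-(1+s)^2 ,
$$
which proves~(\ref{eq.two}) for small~$v$. For large~$v$ it is obvious, and for the remaining~$v$ it follows from convexity.
\qed

\begin{lemma}\label{l.chain}
There is a two-sided infinite chain each of whose steps has exactly one predecessor and one successor in~$R$.
\end{lemma}
{\tt Proof.} Let $O\subset R$ be open and nonempty. If every step had a predecessor outside~$O$, then
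$R\setminus O$ would contain arbitrarily long chains. So the open set $O^+$ of steps all of whose predecessors lie in~$O$
is nonempty. The same holds for successors.

Let $U$ be open and nonempty, $N$ be closed and nowhere dense, and $s>0$. There is a nonempty open set~$O$ of diameter
less than~$s$, disjoint from~$N$, all of whose successors lie in~$U$. Then $\emptyset\ne O^+\subset U$.
Hence two closed sets are nowhere dense: the set of steps having two predecessors at distance at least~$s$,
and the set of successors of~$N$. The same is true with the order reversed. So the steps that are joined by a chain
to a step with two predecessors or two successors form a meagre set. Any step outside this set generates the required chain.
\qed

Fix such a chain $e_k=(j_k,B_k,x_{k-1})$, where $x_k=B_kx_{k-1}$, and put $p_k=\nabla f_{j_k}(x_k)$.
By minimality, each of its forward halves is dense in~$R$. A step of regime~$j_k$ with output~$\pm x_k$ precedes $e_{k+1}$ and
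so equals~$e_k$. By compactness, for any fixed $k,l$ and any sequence of indices~$s$,
\begin{equation}\label{eq.near}
j_s=j_k,\quad x_s\to\pm x_k\qquad\Longrightarrow\qquad e_{s+l}\to e_{k+l}.
\end{equation}

The curvature will be raised by means of the following lemma, which is proved in the Appendix.
``Homogeneous'' will always mean $F(sy)=s^2F(y)$ for all $s\in\re$.

\begin{lemma}\label{l.bump}
Let $q$ be a nonnegative quadratic form with kernel~$\re x$ and let $\eta>0$. For all small $r>0$ there is a homogeneous
function $G\le0$, smooth outside the origin, such that

\noindent\textbf{a)} $|\nabla G(y)|\le C_0r|y|$, and $G$ vanishes outside the cone of angle $C_0r$ around~$\re x$,
where $C_0$ does not depend on~$r$;

\noindent\textbf{b)} $-\eta|v|^2\le\frac12G''(y)[v,v]\le q(v)+\eta|v|^2$ for all $y\ne0$;

\noindent\textbf{c)} $\frac12G''(y)[v,v]\ge q(v)-\eta|v|^2$ in some open cone around~$\re x$, called the inner cone.
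\end{lemma}

\subs{6.2. Closing an extremal trajectory}

\begin{prop}\label{p.close}
There are continuous homogeneous functions $\tilde F_j$, arbitrarily close to $\frac12f_j^2$ on the unit sphere,
and a finite cyclic sequence of regimes $i_k\to i_{k+1}$, vectors $\tilde x_k,\tilde p_k$, and matrices~$\tilde A_k$
arbitrarily close to~$\cK_{i_k}$, such that $\tilde A_k\tilde x_{k-1}=\pm\tilde x_k$,
$\,2\tilde F_{i_k}(\tilde x_k)=(\tilde p_k,\tilde x_k)=1$, and

\noindent\textbf{a)} $\tilde F_{i_k}(\tilde A_ky)<\tilde F_i(y)$ for all $i\to i_k$ and $y\notin\re\tilde x_{k-1}$;

\noindent\textbf{b)} $(\tilde p_k,y)^2<2\tilde F_{i_k}(y)$ for all $y\notin\re\tilde x_k$.

\noindent On the excluded lines the non-strict inequalities hold.
\end{prop}
{\tt Proof.} \textbf{Step 1. A margin.} Fix a small $\beta>0$. For a step $e=(j,B,x)$ put
$A_e=(1-\beta)B+\beta x'p^T$. Then $A_ex=x'$, and $A_ev=(1-\beta)Bv\perp p'$ for $v\perp p$.
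For such~$v$, convexity and~(\ref{eq.two}) give
$$
\tfrac12f_j\bigl(A_e(x+v)\bigr)^2\ \le\ \tfrac12f_j\bigl(B(x+v)\bigr)^2-\beta c|Bv|^2 .
$$
Let $\psi_j\ge0$ be a homogeneous function, smooth outside the origin, that vanishes exactly on the lines spanned by the outputs
of steps of regime~$j$. Then $\psi_j(x'+w)\le C|w|^2$. Put $F_j=\frac12f_j^2+\omega\psi_j$.
These functions still satisfy~(\ref{eq.two}). For small $\omega>0$, there is $\kappa>0$ such that
\begin{equation}\label{eq.mar}
F_j\bigl(A_e(x+v)\bigr)\ \le\ \tfrac12f_i(x+v)^2-\kappa|v|^2\ \le\ F_i(x+v)-\kappa|v|^2,\qquad v\perp p,\quad i\to j .
\end{equation}
Therefore $F_j(A_ey)\le F_i(y)$ for all~$y$. For $y\ne0$, equality forces $y\in\re x$, $f_i(x)=1$ and $\psi_i(x)=0$;
in particular, $e$ then has a predecessor of regime~$i$.

Write $A_k=A_{e_k}$. If two of the pairs $(j_k,\pm x_k)$ coincide, the proposition holds for $F_j$ and the matrices $A_k$ between them.
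This covers $d=1$. So assume that all these pairs are distinct.
\smallskip

\textbf{Step 2. Raising the curvature.} Put $q_1(y)=\tau|y-(p_1,y)x_1|^2$, where $\tau>0$ is so small that
$q_1(A_ev)\le\frac\kappa4|v|^2$ for all $e$ and~$v$. Let $q_k=q_{k-1}\circ A_k^{-1}$; this form has kernel~$\re x_k$.
The products $B_k\cdots B_2$ are bounded, so
\begin{equation}\label{eq.big}
q_L(v)\ \ge\ c\,\tau\,(1-\beta)^{-2L}|v|^2,\qquad v\perp p_L .
\end{equation}
Here and below $c,C$ denote positive constants that do not depend on $L$ and on the parameters chosen after~$L$.
Fix a large~$L$ and then $\eta>0$ with $L\eta$ small. For $k=1,\ldots,L$, let $G_k$ be given by Lemma~\ref{l.bump} for
$q_k$, $\eta$ and a radius~$r_k$, where $r_1>\cdots>r_L$. Put
$$
\tilde F_j\ =\ F_j+\sum_{k\le L,\ j_k=j}G_k .
$$
Let $D_k(s,v)=D_{G_k}(x_s,v)$ if $j_s=j_k$, and $D_k(s,v)=0$ otherwise. We claim that if each $r_k$ is small enough
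compared with~$r_{k-1}$, then
\begin{equation}\label{eq.term}
D_k(s,A_sv)\ \le\ D_{k-1}(s-1,v)+C\eta|v|^2,\qquad 2\le k\le L,\quad s\in\mathbb Z,\quad v\in\re^d .
\end{equation}
We always have $D_{k-1}(s-1,v)\ge-\eta|v|^2$. If $|v|\ge\sqrt{r_k}$, the left-hand side is
$O\bigl(r_k|v|(1+|v|)\bigr)=O(\sqrt{r_k})|v|^2$, and~(\ref{eq.term}) follows.
Let $|v|<\sqrt{r_k}$ and let the left-hand side be nonzero. Then $j_s=j_k$ and $x_s$ is close to~$\pm x_k$.
By~(\ref{eq.near}), for small $r_k$ we have $j_{s-1}=j_{k-1}$, the segment $[x_{s-1},x_{s-1}+v]$ lies in the inner cone of~$G_{k-1}$,
and $A_s$ is so close to~$A_k$ that $q_k(A_sv)\le q_{k-1}(v)+\eta|v|^2$. Now b) and c) of Lemma~\ref{l.bump} give~(\ref{eq.term}).

Sum~(\ref{eq.term}) over~$k$ and use the bounds $D_1(s,A_sv)\le(\frac\kappa4+C\eta)|v|^2$ and $D_L(s-1,v)\ge-\eta|v|^2$.
Writing $\tilde D_s$ for $D_{\tilde F_{j_s}}$ and adding~(\ref{eq.mar}), we obtain
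\begin{equation}\label{eq.key}
\tilde D_s(x_s,A_sv)\ \le\ \tilde D_{s-1}(x_{s-1},v)-\tfrac\kappa2|v|^2,\qquad v\perp p_{s-1},\quad s\in\mathbb Z .
\end{equation}

\textbf{Step 3. Correction of the matrices.} Put
$$
\tilde x_s=\frac{x_s}{\sqrt{2\tilde F_{j_s}(x_s)}},\qquad \tilde p_s=\nabla\tilde F_{j_s}(\tilde x_s),\qquad
Q_s=I-\tilde x_s\tilde p_s^T,
$$
\begin{equation}\label{eq.cor}
\tilde A_s\ =\ \tilde x_s\tilde p_{s-1}^T+Q_sA_sQ_{s-1}.
\end{equation}
By homogeneity $(\tilde p_s,\tilde x_s)=1$, so $\tilde A_s\tilde x_{s-1}=\tilde x_s$.
Property~b) holds because $\tilde D_s(\tilde x_s,v)\ge(c-L\eta)|v|^2$.
Without the tildes, the right-hand side of~(\ref{eq.cor}) equals~$A_s$. Hence $\tilde x_s,\tilde p_s,\tilde A_s$
tend to $x_s,p_s,A_s$ uniformly in~$s$ as $r_1\to0$. We verify~a) for all~$\tilde A_s$ when $r_1$ is small.

Let $i=j_{s-1}$ and $y=\tilde x_{s-1}+v$ with $v\perp\tilde p_{s-1}$. Then
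$$
\tilde F_i(y)-\tilde F_{j_s}(\tilde A_sy)\ =\ \tilde D_{s-1}(\tilde x_{s-1},v)-\tilde D_s(\tilde x_s,Q_sA_sv).
$$
We have $|\tilde D_s(x_s,w)-\tilde D_s(x_s,w')|\le C_L(|w|+|w'|)|w-w'|$, where $C_L$ does not depend on $s$ and on the radii.
For the convex part $\frac12f_j^2$ this follows from~(\ref{eq.two}), and the other terms have bounded Hessians.
By this estimate and homogeneity, the difference above is
$$
\tilde D_{s-1}(x_{s-1},v_0)-\tilde D_s(x_s,A_sv_0)+o(1)|v|^2,\qquad v_0=v-(p_{s-1},v)x_{s-1}.
$$
By~(\ref{eq.key}) it is at least $\frac\kappa4|v|^2$. Homogeneity and continuity now give~a).

Let $i\ne j_{s-1}$. Since $e_k$ has only one predecessor, Step~1 shows that $A_k$ is a strict contraction from $F_i$ to~$F_{j_k}$
whenever $i\to j_k$ and $i\ne j_{k-1}$. Hence there are open neighbourhoods of $e_1,\ldots,e_{L+1}$, independent of the radii, such that
for $e_s$ in them and small~$r_1$ we have $\tilde F_{j_s}(\tilde A_sy)<\tilde F_i(y)$ for all $y\ne0$.

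If $e_s$ lies outside these neighbourhoods and $r_1$ is small, then by~(\ref{eq.near}) the functions $F_{j_{s-1}}$ and $F_{j_s}$
are unchanged near $x_{s-1}$ and~$x_s$. So $\tilde A_s=A_s$. Since $G_k\le0$, property a) follows from Step~1
unless $y$ is in the support of some~$G_k$ with $j_k=i$. Suppose that the strict inequality fails at such points for arbitrarily small~$r_1$.
In the limit we get a step $e=(j,B,x)$ outside the neighbourhoods with $j_k\to j$ and $F_j(A_ex_k)=F_{j_k}(x_k)$.
By Step~1, $x=\pm x_k$. So $e$ is a successor of~$e_k$, that is, $e=e_{k+1}$. This is a contradiction.
\smallskip

\textbf{Step 4. Closing.} Fix the radii, so small that also $\tilde F_{j_{L+1}}=F_{j_{L+1}}$ near~$x_{L+1}$.
Take $s>L+1$ with $e_s$ close to~$e_{L+1}$; then $j_s=j_{L+1}$ and $j_{s-1}=j_L$.
In~(\ref{eq.cor}) replace $\tilde x_s$ by the nearest of the vectors $\pm\tilde x_{L+1}$, and $Q_s$ by~$Q_{L+1}$.
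The resulting matrix $A'$ tends to $\tilde A_{L+1}$ as $e_s\to e_{L+1}$, and the matrices
$\tilde A_{L+2},\ldots,\tilde A_{s-1},A'$ form a cyclic sequence. It remains to check~a) for~$A'$.

For $i\ne j_L$, and for $i=j_L$ and $y$ outside any fixed cone around~$\re x_L$, the inequality is strict for~$\tilde A_{L+1}$.
By compactness it holds for~$A'$ when $e_s$ is close enough to $e_{L+1}$.
Inside a narrow cone we may take $y=\tilde x_{s-1}+v$ with a small $v\perp\tilde p_{s-1}$.
Then the segment $[\tilde x_{s-1},y]$ lies in the inner cone of~$G_L$, and $A'y$ is close to~$\pm\tilde x_{L+1}$. Therefore
$$
\tilde F_{j_L}(y)\ \ge\ \tfrac12+q_L(v)-L\eta|v|^2,\qquad\qquad \tilde F_{j_{L+1}}(A'y)\ \le\ \tfrac12+C|v|^2 .
$$
The vector $v$ is almost orthogonal to~$p_L$, and $q_L$ has kernel~$\re x_L$. So for large~$L$, inequality~(\ref{eq.big}) gives~a).
\qed

\subs{6.3. Proof of Theorem~\ref{th.1}}

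Take the cyclic sequence from Proposition~\ref{p.close}. If $i_l\to i_k$ and $\tilde x_l=\pm\tilde x_{k-1}$ for some $l\ne k-1$,
then $\tilde A_k,\ldots,\tilde A_l$ form a shorter sequence with the same properties. So assume that this never happens.
Then the pairs $(i_k,\pm\tilde x_k)$ are distinct, and $\tilde F_{i_k}(\tilde A_k\tilde x_l)<\frac12$ whenever $i_l\to i_k$ and $l\ne k-1$.

Let $U_j$ be the convex hull of $\{\tilde F_j\le\frac12\}$. We have $\tilde A_kU_i\subset U_{i_k}$ for $i\to i_k$, and
$|(\tilde p_k,\cdot)|\le1$ on~$U_{i_k}$. For a small $\beta>0$ put
$$
A_k^*\ =\ \bigl((1-\beta)I+\beta\,\tilde x_k\tilde p_k^T\bigr)\tilde A_k .
$$
Then $A_k^*\tilde x_{k-1}=\pm\tilde x_k$, while the points $A_k^*\tilde x_l$ with $i_l\to i_k$, $l\ne k-1$, are interior to~$U_{i_k}$.
For a normalized matrix $\hat B$ of the original system we have $(1+c)\hat B\in\cK_j$, where $c>0$ depends only on $S$ and~$\delta$.
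So $\hat B$ is a uniform strict contraction in the norms~$f_j$, and hence for the close functions~$\tilde F_j$.
Thus there is $\mu<1$ such that all those points $A_k^*\tilde x_l$ and all the sets $\hat BU_i$ lie in the corresponding sets~$\mu U_j$.

Choose $\mu<\mu_1<\mu_2<1$ with $(1-\beta)\mu_2/\mu_1+\beta\mu_2<1$, and polytopes $P_j'$ with
$\mu_1U_j\subset P_j'\subset\mu_2U_j$. Let $P_j$ be the convex hull of~$P_j'$ and of the points $\pm\tilde x_k$ with $i_k=j$.
By property b) of Proposition~\ref{p.close}, these points are vertices of~$P_j$.
For $y\in P_i'$ and $i\to i_k$ we have $\tilde A_ky\in\mu_2U_{i_k}$, whence
$$
A_k^*y\ \in\ \bigl((1-\beta)\mu_2/\mu_1+\beta\mu_2\bigr)P_{i_k}.
$$
All other images in Definition~\ref{d.dom}\,b) lie in $\mu U_j\subset(\mu/\mu_1)P_j$.
Each $A_k^*$ sends only one admissible pair $(i,\pm v)$ to the boundary, so the new moves are distinct from each other and from the old ones.
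Finally, $A_k^*$ is arbitrarily close to a matrix $e^{-\alpha t_k}(B_k+E)$ with $(B_k,t_k)\in K_{i_k}$ and $\|E\|\le\delta<\eps/2$.
The matrices $B_k'=e^{\alpha t_k}A_k^*$ have all the required properties.
\qed

\subs{6.4. Proof of Theorem~\ref{th.3}}

In continuous time we make the Lyapunov function smooth along a trajectory instead of raising its curvature.
We use the following known facts.
\smallskip

\noindent\textbf{Theorem A.} {\em Let $H$ be a smooth Hamiltonian on the cotangent bundle of a closed connected manifold,
superlinear and with positive definite Hessian in the fibres. Let $c_0$ be the least number for which the inequality $H(y,du)\le c_0$
has a Lipschitz solution (almost everywhere). Then}

\noindent\textbf{1)} {\em it has a solution of class $C^{1,1}$}~\cite{Be};

\noindent\textbf{2)} {\em there is a nonempty compact subset of $\{H=c_0\}$, the Aubry set, which is invariant under the Hamiltonian flow
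and lies in the graph of~$du$ for every solution~$u$}~\cite{FS};

\noindent\textbf{3)} {\em its orbits have no conjugate points, and over it there is an invariant field of Lagrangian planes, a Green bundle,
which contain the Hamiltonian vector field and are uniformly transversal to the fibres}~\cite{CI,Ar}.
\smallskip

\textbf{Step 1. The Hamiltonian.} The case $d=1$ is trivial, so let $d\ge2$. Choose a convex body~$K$ of matrices with a smooth boundary
of positive curvature that contains $\cA$ in its interior and lies in its $\eps/2$-neighbourhood. After a shift by a multiple of~$I$
we have $\sigma(K)=0$. Let $X$ be the projective space, with points represented by unit vectors~$y$ and covectors by vectors $\xi\perp y$.
A matrix~$B$ induces a vector field~$V_B$ on~$X$. For a function $u$ on~$X$, the derivative of $\ln|x|+u(x/|x|)$ along $\dot x=Bx$ equals
$$
W_B^u(y)\ =\ \bigl(y+\nabla u(y),\,By\bigr),\qquad y=x/|x| .
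$$
Put $H(y,\xi)=\max_{B\in K}(y+\xi,By)$. This is the support function of~$K$ at the matrix $Y=(y+\xi)y^T$.
It is smooth, and its Hessian in~$\xi$ is positive definite because no nonzero variation $\dot\xi y^T$ is parallel to~$Y$.

The set $K$ is irreducible, so it has a norm that does not increase along trajectories~\cite{B2}.
Its logarithm $u_0$ is a Lipschitz solution of $H(y,du_0)\le0$. Add to $H$ a smooth nonnegative superlinear function of~$\xi$,
convex in~$\xi$ and equal to zero for $|\xi|\le{\rm Lip}\,u_0+1$, and apply Theorem~A.
We have $c_0=0$, since a $C^1$ solution with $c_0<0$ would give $\sigma(K)<0$. The added term vanishes near the Aubry set.
We obtain $u\in C^{1,1}$ with $H(y,du)\le0$.

Let $\Lambda\subset X$ be the projection of a minimal compact invariant subset of the Aubry set. For $x\in\Lambda$, let $B_x\in K$ be the matrix at which
the maximum $H(x,du(x))=0$ is attained. It is Lipschitz in~$x$, and the flow on~$\Lambda$ is $\dot x=V_{B_x}(x)$.
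If $\Lambda$ is a point or a closed orbit, then $B_{x(t)}$ is the required law for $\cA'=K$. Suppose that it is neither.

For a fixed $x\in\Lambda$, put $\Phi(y,\xi)=H(y,\xi)-(y+\xi,B_xy)$. This function vanishes at $(x,du(x))$.
The body $K$ contains a ball of a fixed radius~$\delta_0$, in the Frobenius norm, that touches its boundary at~$B_x$. Therefore
\begin{equation}\label{eq.phi}
\Phi(y,\xi)\ \ge\ \delta_0\,|y+\xi|\,\bigl(1-|(x,y)|\bigr)\ \ge\ c|v|^2 .
\end{equation}
Here and below $y=\exp_xv$, where $|v|$ is the distance from $x$ to~$y$.
\smallskip

\textbf{Step 2. Smoothing.} Let $\gamma$ be an orbit in~$\Lambda$, let $L$ be large, and let $\Gamma=\gamma([-1,3L+1])$.
This is an embedded arc. Denote by $s(y)$ the distance from $y$ to~$\Gamma$.
Near $\Gamma$ there is a smooth solution $\varphi$ of $H(y,d\varphi)=0$ that has the same $1$-jet as~$u$ on~$\Gamma$
and whose Hessian is bounded independently of~$L$. Indeed, prescribe $\varphi$ on a hypersurface transversal to~$\gamma$ at~$\gamma(0)$,
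with the $1$-jet of~$u$ and the second derivatives given by the Green plane, and apply the method of characteristics.
The resulting Lagrangian manifold is tangent to the Green bundle along the orbit, so it is a graph near~$\Gamma$.
Thus $g=\varphi-u$ satisfies
$$
|g(y)|\le Cs(y)^2,\qquad |dg(y)|\le Cs(y),\qquad {\rm Lip}\,dg\le C .
$$
In this subsection $c,C$ do not depend on~$L$ and on the radius~$r$, which is chosen after~$L$.

Let $(t,w)$ be normal coordinates around~$\Gamma$ in a parallel frame, so that $|w|=s(y)$.
Their derivatives are bounded independently of~$L$ near~$\Gamma$, because the speed of~$\gamma$ is bounded below.
Take smooth functions $\chi_1,\chi_2$ with values in~$[0,1]$ such that $\chi_1=1$ on $[1,2]$, $\chi_1=0$ outside~$[0,3]$,
$\chi_2=1$ on $(-\infty,-1]$, and $\chi_2=0$ on $[0,\infty)$. Put
$$
\theta\ =\ \chi_1(t/L)\,\chi_2\bigl(L^{-1}\ln(|w|/r)\bigr),\qquad \tilde u=u+\theta g,\qquad W_B=W_B^{\tilde u}.
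$$
Then $\tilde u$ is bounded in $C^{1,1}$, $\,|d\tilde u-du|\le Cr$, and $\tilde u=\varphi$ near $\gamma([L+1,L+2])$.
\smallskip

\textbf{Step 3. The main estimate.} We claim that, for large $L$ and small~$r$, there are affine functions $a_x(v)$, $x\in\Lambda$,
whose coefficients are continuous in~$x$, are $O(r)$, and vanish for $x\in\Gamma$, such that
\begin{equation}\label{eq.W}
W_{B_x}(y)\ \le\ a_x(v)-c|v|^2\quad\mbox{for all }y,\qquad W_{B_x}(x)=a_x(0).
\end{equation}
Write $s=s(x)$, $V=V_{B_x}$, $\Phi_u(y)=\Phi(y,du(y))$, and $\Phi_\varphi(y)=\Phi(y,d\varphi(y))$. Then
\begin{equation}\label{eq.W0}
W_{B_x}\ \le\ -(1-\theta)\Phi_u-\theta\,\Phi_\varphi+g\,V\theta ,
\end{equation}
with equality at~$x$. If $z$ is the point of $\Gamma$ nearest to~$y$, then $V_{B_z}(z)$ is tangent to~$\Gamma$
and $\|B_x-B_z\|\le C(s+|v|)$. Hence $|Vw|\le C(s+|v|)$ at the point~$y$, and so
\begin{equation}\label{eq.err}
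|g\,V\theta|\ \le\ CL^{-1}(s+|v|)^2 .
\end{equation}
If $s=0$ or $s\ge2r$, then $s\le2|v|$ on the support of~$\theta$. In this case (\ref{eq.W}) with $a_x=0$ follows from
(\ref{eq.phi}), (\ref{eq.W0}) and~(\ref{eq.err}). Let $0<s<2r$. Rewrite the right-hand side of~(\ref{eq.W0}) as
$$
-(1-\theta(x))\Phi_u-\theta(x)\Phi_\varphi+E,\qquad E=(\theta-\theta(x))(\Phi_u-\Phi_\varphi)+g\,V\theta .
$$
Let $a_x$ be the $1$-jet at~$x$ of $-\theta(x)\Phi_\varphi+E$, and let $N$ be a large constant.

For $|v|\le Ns$, the covectors $du(y)$ and $d\varphi(y)$ are within $C_Ns$ of the point of minimum of~$\Phi$.
So there $|\Phi_u-\Phi_\varphi|\le C_Ns\,s(y)$, and the Lipschitz constant of this difference is at most~$C_Ns$.
Also, $|\theta(y)-\theta(x)|\le CL^{-1}\bigl(1+|\ln(s(y)/s)|\bigr)$. Together with~(\ref{eq.err}), this gives
$|E|\le C_NL^{-1}s^2$ for $|v|\le Ns$.

For $|v|\le s/2$, the derivatives of~$\theta$ of orders $k=1,2$ and those of $V\theta$ of orders $k=0,1,2$ are at most $CL^{-1}s^{-k}$.
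Hence $|E(x)|\le CL^{-1}s^2$, $|dE(x)|\le CL^{-1}s$, and in this ball $E$ differs from its $1$-jet by at most $CL^{-1}|v|^2$.
Combining the two ranges, we see that $E$ differs from its $1$-jet by at most $C_NL^{-1}|v|^2$ for all $|v|\le Ns$.

If $x\in\Gamma$, then the Hessian of $\Phi_\varphi$ at~$x$ is uniformly positive definite by~(\ref{eq.phi}).
By continuity, for small~$r$ and $|v|\le Ns$, the function $\Phi_\varphi$ exceeds its $1$-jet at~$x$ by at least~$c|v|^2$.
Since also $\Phi_u\ge c|v|^2$, we obtain~(\ref{eq.W}) for $|v|\le Ns$, provided $L$ is large compared with~$C_N$.

Finally, $|a_x(v)|\le C(s^2+s|v|)$, which is at most $2C|v|^2/N$ for $|v|\ge Ns$. For such~$v$, inequality (\ref{eq.W}) follows from
(\ref{eq.phi}), (\ref{eq.W0}) and~(\ref{eq.err}) if $N$ and $L$ are large. Choosing $N$, $L$ and $r$ in this order proves the claim.
\smallskip

\textbf{Step 4. Closing.} For $m\in\re^d$, the field $V_{xm^T}$ vanishes at~$x$, and
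$$
W_{xm^T}(y)\ =\ (m,y)\bigl(y+\nabla\tilde u(y),x\bigr)\ =\ \bigl((m,x)+(m,v)\bigr)\bigl(1-(\nabla\tilde u(x),v)\bigr)+O(|m||v|^2).
$$
So by adding $xm^T$ to a matrix~$B$ one can change the $1$-jet of~$W_B$ at~$x$ arbitrarily, with $|m|$ of the order of this change,
and keep~$V_B(x)$. Cancelling $a_x$ in this way, we get matrices $\tilde B_x=B_x+O(r)$ such that
$$
W_{\tilde B_x}\le0\ \mbox{ on }X,\qquad W_{\tilde B_x}(x)=0,\qquad V_{\tilde B_x}(x)=V_{B_x}(x).
$$

By recurrence, there is $T>1$ for which $\gamma(T+t)$ is as close as we wish to~$\gamma(t)$ in $C^1[L+1,L+2]$.
Take a curve $\zeta$ on this segment that is $C^1$-close to~$\gamma$ and goes from $\gamma(T+L+1)$ to~$\gamma(L+2)$.
Change $B_{\gamma(t)}$ slightly, first to obtain the velocity $\dot\zeta(t)$ at~$\zeta(t)$, and then to make the $1$-jet of~$W$ vanish at that point.
The function $\tilde u$ is smooth near~$\gamma(t)$, and by~(\ref{eq.W}) the function $W_{B_{\gamma(t)}}$ has its only maximum there, and this maximum is nondegenerate.
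Hence the changed matrix also satisfies $W\le0$ on~$X$.

These matrices, together with $\tilde B_{\gamma(t)}$ for $t\in[L+2,T+L+1]$, define a piecewise continuous law of period~$T$.
It has a closed trajectory in~$X$ along which $|x|e^{\tilde u}$ is constant. So $\Pi(T)$ has an eigenvalue~$\pm1$.
Let $\cA'$ be the closed convex hull of~$\cA$ and of the values of this law; it lies in the $\eps$-neighbourhood of~$\cA$.
Since $\cA+cI\subset K$, we have $W_A\le-c+Cr<0$ for $A\in\cA$. Thus $W_B\le0$ for all $B\in\cA'$, and $\sigma(\cA')=0=\ln\rho(\Pi(T))$.
\qed

\subs{Appendix}

{\tt Proof of Lemma~\ref{l.bump}.} Choose linear coordinates $y=(s,w)\in\re\times\re^{d-1}$ in which $x=(1,0)$ and $q(y)=|w|^2$.
For a small $\eta'>0$, take a smooth function $\phi\ge0$ on $[0,\infty)$ with bounded support such that
$\phi(t)=2t$ on $[0,1]$ and $-\eta'\le\phi'\le2$. Put $h(w)=-\int_{|w|}^\infty\phi(t)\,dt$.
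This function is smooth, nonpositive and compactly supported. The eigenvalues of its Hessian are among $\phi'(|w|)$ and $\phi(|w|)/|w|$.
They lie in $[-\eta',2]$ and equal~$2$ for $|w|\le1$. Let
$$
G(s,w)\ =\ r^2s^2\,h\bigl(w/(rs)\bigr),\qquad G(0,w)=0 .
$$
Property a) is clear. The block $G_{ww}$ is the Hessian of~$h$, while $G_{sw}=O(r)$ and $G_{ss}=O(r^2)$ uniformly.
For small $\eta'$ and~$r$ this gives b), and it gives c) with the inner cone $|w|<r|s|$.
\qed

\end{document}
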